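# GradWave: Local Gradient Methods with the Exactly Optimal Communication Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated optimization with clients whose losses have different condition numbers $\kappa_i$. The GradSkip method of Maranjyan, Safaryan and Richtárik needs $O(\sqrt{\kappa_{\max}}\log\frac1\epsilon)$ communication rounds, with up to $\min\{\kappa_i,\sqrt{\kappa_{\max}}\}$ expected local steps per round on client $i$. We determine the best possible linear rate per round, including its constant, for every number of clients and every list of condition numbers. If no client holds more than half of the total curvature, the rate is $(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$, where $\bar\kappa$ is the average condition number. A deterministic method, GradWave, attains it with **four local gradient steps per round**. If one client dominates, the optimal rate is strictly faster, and only that client takes more steps. A matching lower bound holds for randomized algorithms with arbitrarily many local steps. An extension, GradWave+, attains the exact optimal rate under unequal client latencies. It can also reduce the total work of client $i$ to $O(\sqrt{\kappa_i}\log\frac1\epsilon)$ gradients, at an arbitrarily small fixed relative cost in rounds.

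## 1 Introduction

In federated learning, $n\ge2$ clients cooperate through a server to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.$$

Only client $i$ can evaluate $f_i$. For now, let $f_i$ be $\mu$-strongly convex and $L_i$-smooth. Write $\kappa_i=L_i/\mu$, and let $\kappa_{\max}$ and $\bar\kappa$ be the maximum and the average of these numbers.

Given a starting point $x_{\rm in}$, we call $x$ an *$\epsilon$-solution* if $\|x-x_\star\|\le\epsilon\|x_{\rm in}-x_\star\|$, where $x_\star$ minimizes $f$. An additive $O(1)$ may depend on the constants of the problem and of the method, but not on $\epsilon$, $d$ or the particular functions.

### 1.1 Communication Costs

Local training saves communication by taking several gradient steps between synchronizations. ProxSkip (Mishchenko et al., 2022) needs $O(\sqrt{\kappa_{\max}}\log\frac1\epsilon)$ rounds with about $\sqrt{\kappa_{\max}}$ local steps in each. Sadiev et al. (2022) reduced the local work to a smaller power of the condition number.

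The sharpest guarantee comes from Peaceman–Rachford splitting (Giselsson and Boyd, 2017). Its federated form, FedSplit (Pathak and Wainwright, 2020), contracts by $(\sqrt{\kappa_{\max}}-1)/(\sqrt{\kappa_{\max}}+1)$ per round, provided that each client solves a proximal subproblem exactly. For an even number of clients with identical constants, the construction of Arjevani and Shamir (2015) shows that this rate is sharp for span-type algorithms. These results do not give the optimal rate for unequal constants. They also do not say whether finitely many local steps can attain it.

### 1.2 Statistical Heterogeneity

Different data lead to different condition numbers. The main theorem of Maranjyan et al. (2022) shows that GradSkip keeps the round complexity of ProxSkip while client $i$ computes at most $\min\{\kappa_i,\sqrt{\kappa_{\max}}\}$ gradients per round in expectation.

Gradient sliding also separates the costs of different summands. Lan and Ouyang (2022) treat two summands. Kovalev and Borodich (2024) treat $n$ summands, with a factor $6^n$ in the bounds. Randomized finite-sum methods reduce the total number of gradients (Allen-Zhu, 2017; Wang and Zhang, 2022). None of these works identifies the optimal rate per round.

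### 1.3 System Heterogeneity

Clients also differ in how soon their replies arrive, and a synchronous method waits for the slowest one. We determine exactly how a client's latency and its condition number together limit the rate of convergence.

### 1.4 Local Training vs Accelerated Gradient Descent

The server could instead collect $\nabla f$ once per round and apply momentum. The triple momentum method (Van Scoy et al., 2018) then has rate $1-1/\sqrt{\bar\kappa}$. No deterministic first-order method applied to $f$ has a better worst-case rate (Drori and Taylor, 2022).

Maranjyan et al. ask how local training compares with acceleration. Our results answer this for worst-case round complexity. Without a dominant client, local training saves a factor that tends to two as $\bar\kappa$ grows, and four local steps give the whole saving.

## 2 Summary of Contributions

Define the dominance $\omega\in[\frac12,1)$ and the exponent $\lambda_\star>0$ by

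$$\omega:=\max\Big\{\frac12,\ \frac{\kappa_{\max}-1}{\sum_i(\kappa_i-1)}\Big\},\qquad \sinh\lambda_\star:=\frac{\sqrt{\bar\kappa}}{(\bar\kappa-1)\sqrt{\omega(1-\omega)}}. \tag{1}$$

If $\omega=\frac12$, then $e^{-\lambda_\star}=(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$. In all cases $1/\lambda_\star\le\frac12\sqrt{\bar\kappa}$.

### 2.1 GradWave: The Optimal Rate with Four Local Steps

GradWave finds an $\epsilon$-solution in $\lambda_\star^{-1}\log\frac1\epsilon+O(1)$ rounds (Theorem 3.7). Each client sends and receives one vector per round. It takes at most four local steps, unless it is the dominant client. Individual losses may be nonconvex.

### 2.2 GradWave+: Skipped Rounds and Slow Clients

GradWave+ gives each client its own latency and its own period of participation. With suitable periods, it needs at most $(1+\eta)^2\lambda_\star^{-1}\log\frac1\epsilon+O(1)$ rounds, and client $i$ computes at most $12\eta^{-1}\sqrt{\kappa_i}\log\frac1\epsilon+O(1)$ gradients in total (Theorem 4.3). The corresponding total for GradSkip is $O(\min\{\kappa_i\sqrt{\kappa_{\max}},\kappa_{\max}\}\log\frac1\epsilon)$.

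### 2.3 A Lower Bound with the Same Constant

Every algorithm needs at least $\lambda_\star^{-1}\log\frac1\epsilon$ rounds in high dimension (Theorem 5.1). No span assumption is made. The lower bound also matches GradWave+ for all integer latencies.

| Method | Rounds divided by $\log\frac1\epsilon$, as $\epsilon\to0$ | Local gradients per round |
|---|---|---|
| GradSkip | $O(\sqrt{\kappa_{\max}})$ | $\min\{\kappa_i,\sqrt{\kappa_{\max}}\}$ |
| Triple momentum | $\approx\sqrt{\bar\kappa}$ | $1$ |
| FedSplit | $\approx\frac12\sqrt{\kappa_{\max}}$ | exact proximal step |
| **GradWave** | $1/\lambda_\star\approx\sqrt{\omega(1-\omega)\bar\kappa}$ | $4$; dominant client $\lceil 2/(1-\omega)\rceil$ |
| **Lower bound** | $1/\lambda_\star$ | arbitrarily many |

The approximations in the table apply when the rate per round is close to one.

Several ingredients are known. The server step is a weighted Peaceman–Rachford reflection. Inequality (8) below is the weighted off-by-one inequality of Lessard et al. (2016). Exchanging "waves" whose energy cannot grow is the scattering technique of Anderson and Spong (1989), which Hatanaka et al. (2018) used for distributed optimization with delays. The lower bound develops the split chain of Arjevani and Shamir (2015), and hides it by a random rotation as in Woodworth and Srebro (2016).

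The new ingredients are a finite local procedure that satisfies an energy inequality with no error term, the optimal tuning of the server step, and a hard instance that matches this tuning.

## 3 GradWave

We work under a weaker assumption than that of the introduction. Write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

**Assumption 3.1.** Each $f_i$ is differentiable. There are known real numbers $\mu_i<L_i$ with $M:=\sum_i\mu_i>0$ such that

$$\frac{\mu_i}2\|x-y\|^2\le D_{f_i}(x,y)\le\frac{L_i}2\|x-y\|^2\qquad\text{for all }x,y.$$

Put $\delta_i=L_i-\mu_i$ and $F_i=f_i-\frac{\mu_i}2\|\cdot\|^2$. Then $F_i$ is convex and $\delta_i$-smooth. From now on $\kappa_i:=1+n\delta_i/M$, which equals $L_i/\mu$ when all $\mu_i=\mu$.

### 3.1 Algorithm Structure

The method is tuned by an exponent $\lambda$ and one number $\alpha_i>0$ per client. Set

$$r_i=e^{-\alpha_i},\quad \tau_i=\frac{1-r_i}{1+r_i},\quad w_i=\tau_i\delta_i,\quad \sigma_i=\delta_i\sinh\alpha_i,\quad\sigma=\sum_i\sigma_i .$$

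The next definition involves a vector $m$ of positive integer delays. GradWave uses $m=\mathbf 1=(1,\dots,1)$, and other values appear in Section 4.

**Definition 3.2.** Positive parameters $(\lambda,\alpha)$ are *admissible for $m$* if

$$\sum_i\delta_i\sinh^2\frac{\alpha_i}2=M \tag{2}$$

and one of the following holds:

- **(a)** $\alpha_i=\lambda m_i$ for all $i$.
- **(b)** For some client $j$ and some $s>0$, we have $\alpha_j=\lambda m_j-s$, $\ \alpha_i=\lambda m_i+s$ for $i\ne j$, and $\sigma_j=\sum_{i\ne j}\sigma_i$.

**Algorithm 1 (GradWave).** Let $K_i=\lceil4\lambda/\alpha_i\rceil$ and $\beta_i=(1-\tau_i)^{K_i}$.

*Initialization.* Client $i$ sets $y_i=x_{\rm in}$ and $u_i=y_i-\nabla F_i(y_i)/\delta_i$. It sends

$$b_{i,0}=x_{\rm in}-\frac{1+\tau_i}{w_i}\nabla F_i(x_{\rm in}).$$

*For $t=0,1,\dots$:*

1. The server broadcasts $x_t=\sigma^{-1}\sum_i\delta_i(1-r_i)\,b_{i,t}$.
2. Client $i$ forms $a_{i,t}=(1+r_i)x_t-r_ib_{i,t}$.
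3. Client $i$ sends $b_{i,t+1}=\mathrm{Local}_i(a_{i,t})$.

*Procedure $\mathrm{Local}_i(a)$.* Save $u^{\rm old}=u_i$. Repeat $K_i$ times:

$$y_i\leftarrow(1-\tau_i)u_i+\tau_ia,\qquad u_i\leftarrow y_i-\frac1{\delta_i}\nabla F_i(y_i).$$

Return $2(u_i-\beta_iu^{\rm old})/(1-\beta_i)-a$. The variables $u_i,y_i$ persist between calls.

### 3.2 Reduced Local Computation

With $g_i^\star=\nabla F_i(x_\star)$, the stationary values of the two messages are

$$a_i^\star=x_\star+\frac{1-\tau_i}{w_i}g_i^\star,\qquad b_i^\star=x_\star-\frac{1+\tau_i}{w_i}g_i^\star .$$

The energy stored at client $i$ is

$$W_i(y):=\frac4{1-\beta_i}\Big(D_{F_i}(y,x_\star)-\frac1{2\delta_i}\|\nabla F_i(y)-g_i^\star\|^2\Big)\ge0 .$$

A few local steps do not solve a proximal subproblem accurately. The next lemma shows that they need not: any growth of the message is paid for by the stored energy.

**Lemma 3.3** (Local steps; proof in Appendix B.1). *Let $K_i\ge1$ be arbitrary. If $\mathrm{Local}_i(a)$ returns $b$ and moves $y_i$ from $y$ to $y^+$, then*

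$$w_i\|b-b_i^\star\|^2+W_i(y^+)\le w_i\|a-a_i^\star\|^2+\beta_iW_i(y).$$

The number of local steps therefore matters only through $\beta_i$. Since $1-\tau_i=2/(1+e^{\alpha_i})\le e^{-\alpha_i/2}$, we have

$$\beta_i\le e^{-K_i\alpha_i/2}. \tag{3}$$

When $\alpha_i\ge\lambda$, four steps give $\beta_i\le e^{-2\lambda}$. The server contracts the messages by the same factor.

**Lemma 3.4** (Server step; proof in Appendix B.2). *Let $(\lambda,\alpha)$ be admissible for $m$. For any $b_1,\dots,b_n$, the vectors $x$ and $a_i$ given by steps 1 and 2 satisfy*

$$\sum_iw_ie^{\lambda m_i}\|a_i-a_i^\star\|^2\le\sum_iw_ie^{-\lambda m_i}\|b_i-b_i^\star\|^2, \tag{4}$$

$$\|x-x_\star\|^2\le\frac2\sigma\sum_iw_i\|b_i-b_i^\star\|^2. \tag{5}$$

### 3.3 Convergence Theory

Let $y_{i,t}$ be the value of $y_i$ when $b_{i,t}$ is sent. Our Lyapunov function is

$$\Psi_t:=\sum_i\Big(w_i\|b_{i,t}-b_i^\star\|^2+W_i(y_{i,t})\Big).$$

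**Theorem 3.5** (Proof in Appendix B.3). *Let Assumption 3.1 hold and let $(\lambda,\alpha)$ be admissible for $\mathbf 1$. Then $\Psi_{t+1}\le e^{-2\lambda}\Psi_t$, and*

$$\|x_t-x_\star\|^2\le\Big(\frac6\sigma\sum_i\frac{\delta_i}{\tau_i}\Big)e^{-2\lambda t}\|x_{\rm in}-x_\star\|^2 .$$

To choose the parameters, let $\lambda(m)$ be the positive solution $\lambda$ of

$$\min_{j\in[n],\ 0\le z\le m_j}\Big\{\delta_j\sinh^2\frac{\lambda(m_j-z)}2+\sum_{i\ne j}\delta_i\sinh^2\frac{\lambda(m_i+z)}2\Big\}=M. \tag{6}$$

Geometrically, the network is a star with legs of length $m_i/2$. The minimum selects the best point of this star at which to aggregate.

**Lemma 3.6** (Proof in Appendix B.4). *Equation (6) has a unique positive solution. There is an $\alpha$ such that $(\lambda(m),\alpha)$ is admissible for $m$ and $\sigma_i\le\sigma/2$ for all $i$.*

**Theorem 3.7** (Optimal parameter choices; proof in Appendix B.5). *Let Assumption 3.1 hold. Then $\lambda(\mathbf 1)=\lambda_\star$, and GradWave with the parameters of Lemma 3.6 has the following properties.*

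1. *It finds an $\epsilon$-solution in $\lambda_\star^{-1}\log\frac1\epsilon+O(1)$ rounds.*
2. *If $\omega=\frac12$, every client computes four gradients per round, $\tau_i=1/\sqrt{\bar\kappa}$, and*
$$\|x_t-x_\star\|\le\sqrt{3\bar\kappa}\,\Big(\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}\Big)^t\|x_{\rm in}-x_\star\|.$$
3. *If $\omega>\frac12$, the client with the largest $\kappa_i$ computes at most $\lceil2/(1-\omega)\rceil$ gradients per round. Every other client computes at most four.*

## 4 GradWave+

### 4.1 Algorithm Description

Time now advances in ticks. Client $i$ has an integer *latency* $l_i\ge1$: its reply to a message sent at tick $t$ is available at tick $t+l_i$. Several messages may be in transit at once. The client also has an integer *period* $h_i\ge1$, which we choose. Put $m_i=h_i+l_i-1$.

**Algorithm 2 (GradWave+).** Take $(\lambda,\alpha)$ admissible for $m$. Let $K_i=\lceil4\lambda h_i/\alpha_i\rceil$ and $\beta_i=(1-\tau_i)^{K_i}$. Initialize as in Algorithm 1, and set $b_{i,t}=b_{i,0}$ for $t<m_i$.

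1. At each tick $t$, the server computes $x_t$ and all $a_{i,t}$ by the formulas of Algorithm 1.
2. At the last tick of each block $I=\{kh_i,\dots,(k+1)h_i-1\}$, $k\ge0$, it sends client $i$ the average
$$\bar a=\frac{\sum_{t\in I}e^{2\lambda t}a_{i,t}}{\sum_{t\in I}e^{2\lambda t}}.$$
3. The reply $\mathrm{Local}_i(\bar a)$ serves as $b_{i,t+m_i}$ for every $t\in I$.

The reply arrives at tick $kh_i+m_i$, which is when it is first needed. With $h=l=\mathbf 1$ we recover GradWave.

### 4.2 Convergence Theory

**Theorem 4.1** (Proof in Appendix C.1). *Under Assumption 3.1, GradWave+ satisfies*

$$\|x_t-x_\star\|\le Ce^{-\lambda t}\|x_{\rm in}-x_\star\|,$$

*where $C$ depends only on the constants $\mu_i,L_i$ and the parameters of the method.*

Taking $h=\mathbf 1$ and the parameters of Lemma 3.6 gives the following.

**Corollary 4.2** (System heterogeneity). *With latencies $m$, GradWave+ finds an $\epsilon$-solution in $\lambda(m)^{-1}\log\frac1\epsilon+O(1)$ ticks.*

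In case (a), when all $\lambda m_i$ are small, (2) gives

$$\frac1{\lambda(m)}\approx\frac12\Big(\frac1n\sum_i(\kappa_i-1)m_i^2\Big)^{1/2}.$$

In this regime a slow client delays training only to the extent that its loss is ill-conditioned.

We now return to ordinary synchronous rounds and use the periods to skip computation.

**Theorem 4.3** (Gradient skipping; proof in Appendix C.2). *Let Assumption 3.1 hold and let $\eta\in(0,1]$. GradWave+ can be implemented in synchronous rounds, with one vector per message, so that it finds an $\epsilon$-solution with*

1. *at most $(1+\eta)^2\lambda_\star^{-1}\log\frac1\epsilon+O(1)$ rounds, and*
2. *at most $12\eta^{-1}\sqrt{\kappa_i}\log\frac1\epsilon+O(1)$ gradient computations in total on each client $i$, including a dominant one.*

## 5 Lower Bound

A *protocol with latencies $m$* works as follows.

- At each tick $t=0,1,\dots$, the server sends each client an arbitrary message based on the replies available so far.
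- Client $i$ then makes up to $Q$ adaptive queries for $(f_i(x),\nabla f_i(x))$, at arbitrary points. Its queries and its reply may depend on its whole history. The reply is available at tick $t+m_i$.
- At tick $T$, the server outputs a point $\hat x$.

The number $Q$ is arbitrary, but does not depend on $d$. Messages have unlimited size. All parties know the constants $\mu_i,L_i$ and may share randomness. For $m=\mathbf 1$, this describes an algorithm with $T$ communication rounds.

**Theorem 5.1** (Proof in Appendix D). *Fix constants $\mu_i<L_i$ with $M>0$, latencies $m$, a protocol with $T$ ticks, and $c\in(0,1)$. There are a dimension $d$ and functions satisfying Assumption 3.1, with $x_\star\ne x_{\rm in}=0$, such that with probability at least $c$,*

$$\|\hat x-x_\star\|\ge c\,e^{-\lambda(m)T}\|x_{\rm in}-x_\star\|.$$

Since $c$ can be arbitrarily close to one, any protocol that finds an $\epsilon$-solution with a fixed positive probability has $T\ge\lambda(m)^{-1}\log\frac1\epsilon$. Together with the upper bounds, this proves our final statement.

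**Corollary 5.2.** *Under Assumption 3.1, the minimax number of communication rounds is $\lambda_\star^{-1}\log\frac1\epsilon+O(1)$. With latencies $m$, the minimax number of ticks is $\lambda(m)^{-1}\log\frac1\epsilon+O(1)$.*

## Appendix A: Limitations and Future Work

- The coefficient of $\log\frac1\epsilon$ is exact, but the additive term is not optimized. For $\omega=\frac12$ it is $O(\sqrt{\bar\kappa}\log(3\bar\kappa))$.
- We do not know whether two or three local steps can attain the optimal rate.
- The gradient counts of Theorem 4.3 are not claimed to be optimal among randomized methods. Variance reduction can use fewer gradients when $n$ is large. Combining it with the sharp constant in the number of rounds is left open.
- Optimality refers to Assumption 3.1. Further information, such as Hessian similarity or a smaller smoothness constant for $f$, can allow faster rates.

## Appendix B: Proofs for Section 3 (GradWave)

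Put $u_i^\star=x_\star-g_i^\star/\delta_i$. Direct substitution gives

$$(1-\tau_i)u_i^\star+\tau_ia_i^\star=x_\star,\qquad b_i^\star=2u_i^\star-a_i^\star,\qquad a_i^\star=(1+r_i)x_\star-r_ib_i^\star .$$

We also have $\sum_ig_i^\star=-Mx_\star$ and $(1+\tau_i)/w_i=2/(\delta_i(1-r_i))$. By (2), $2M=\sum_i\delta_i(\cosh\alpha_i-1)$. Hence

$$\sum_i\delta_i(1-r_i)b_i^\star=\Big(\sum_i\delta_i(1-r_i)+2M\Big)x_\star=\sigma x_\star .$$

The starred values thus satisfy every linear relation in the algorithm. We use a tilde for the deviation of a variable from its starred value. Deviations satisfy the same linear relations.

### B.1 Proof of Lemma 3.3

Drop the index $i$. For a point $y$, define

$$\tilde g=\nabla F(y)-g^\star,\qquad\tilde u=y-x_\star-\tilde g/\delta,\qquad V=D_F(y,x_\star)-\|\tilde g\|^2/(2\delta).$$

Use primes for the same quantities at a second point $y'$. Expanding gives

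$$V'-V-\langle\tilde g,\tilde u'-\tilde u\rangle=D_F(y',y)-\frac{\|\tilde g'-\tilde g\|^2}{2\delta}\ge0. \tag{7}$$

The inequality holds for every convex $\delta$-smooth function (Nesterov, 2004, Theorem 2.1.5). Taking $y=x_\star$ shows that $V'\ge0$, so $W\ge0$.

Index the local steps by $k=1,\dots,K$, with $k=0$ for the state before the call. Apply (7) at $y=y_k$ twice: with $y'=y_{k-1}$ and weight $1-\tau$, and with $y'=x_\star$ and weight $\tau$. The sum is

$$\langle\tilde g_k,\tilde u_k-(1-\tau)\tilde u_{k-1}\rangle\ge V_k-(1-\tau)V_{k-1}. \tag{8}$$

The local update reads

$$\tilde u_k-(1-\tau)\tilde u_{k-1}=\tau(\tilde a-\tilde g_k/w). \tag{9}$$

Let $c_k=\tilde a-2\tilde g_k/w$. By (8) and (9),

$$w\big(\|\tilde a\|^2-\|c_k\|^2\big)=4\langle\tilde g_k,\tilde a-\tilde g_k/w\rangle\ge\frac4\tau\big(V_k-(1-\tau)V_{k-1}\big).$$

The weights $\pi_k=\tau(1-\tau)^{K-k}/(1-\beta)$ sum to one. Averaging with them makes the right side telescope:

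$$w\|\tilde a\|^2-w\sum_k\pi_k\|c_k\|^2\ge\frac4{1-\beta}(V_K-\beta V_0)=W(y^+)-\beta W(y).$$

Averaging (9) in the same way gives

$$\sum_k\pi_kc_k=\frac{2(\tilde u_K-\beta\tilde u_0)}{1-\beta}-\tilde a=\tilde b.$$

By Jensen's inequality, $\|\tilde b\|^2\le\sum_k\pi_k\|c_k\|^2$, and the lemma follows. ∎

### B.2 Proof of Lemma 3.4

Let $A_i=w_i\|\tilde a_i\|^2/r_i$ and $B_i=w_ir_i\|\tilde b_i\|^2$. We use the identities

$$w_i(1+r_i)=\delta_i(1-r_i),\qquad w_i(1+r_i)^2/r_i=2\sigma_i .$$

Expanding $\tilde a_i=(1+r_i)\tilde x-r_i\tilde b_i$ gives

$$A_i-B_i=2\sigma_i\|\tilde x\|^2-2\langle\tilde x,\delta_i(1-r_i)\tilde b_i\rangle .$$

By the definition of $x$, these differences sum to zero. Thus $\sum_iA_i=\sum_iB_i$, which is (4) in case (a).

The same identities give $\|\delta_i(1-r_i)\tilde b_i\|^2=2\sigma_iB_i$. By Cauchy–Schwarz, for every $S\subseteq[n]$,

$$\Big\|\sum_{i\in S}\delta_i(1-r_i)\tilde b_i\Big\|^2\le2\Big(\sum_{i\in S}\sigma_i\Big)\sum_{i\in S}B_i. \tag{10}$$

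Taking $S=[n]$ and using $r_i\le1$ proves (5).

In case (b) we have $\sigma=2\sigma_j$. The coefficient of $\tilde b_j$ in $\tilde a_j$ is then $\delta_j(1-r_j^2)/(2\sigma_j)-r_j=0$. Therefore

$$\tilde a_j=\frac{1+r_j}{2\sigma_j}\sum_{i\ne j}\delta_i(1-r_i)\tilde b_i,$$

and (10) gives $A_j\le\sum_{i\ne j}B_i$. Using $\sum_iA_i=\sum_iB_i$, the left side of (4) minus its right side equals

$$e^sA_j+e^{-s}\sum_{i\ne j}A_i-e^{-s}B_j-e^s\sum_{i\ne j}B_i=(e^s-e^{-s})\Big(A_j-\sum_{i\ne j}B_i\Big)\le0 .$$

This proves (4) in case (b). ∎

### B.3 Proof of Theorem 3.5

By (3), $\beta_i\le e^{-2\lambda}$. Lemma 3.3 and (4) with $m=\mathbf 1$ give

$$\Psi_{t+1}\le\sum_i\big(w_i\|\tilde a_{i,t}\|^2+e^{-2\lambda}W_i(y_{i,t})\big)\le e^{-2\lambda}\Psi_t .$$

To bound $\Psi_0$, let $R=\|x_{\rm in}-x_\star\|$ and $g=(\nabla F_i(x_{\rm in})-g_i^\star)/\delta_i$. Cocoercivity gives $\langle g,x_{\rm in}-x_\star\rangle\ge\|g\|^2$, and hence $\|g\|\le R$. Since $\tilde b_{i,0}=x_{\rm in}-x_\star-(1+\tau_i^{-1})g$,

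$$\|\tilde b_{i,0}\|^2\le R^2+(\tau_i^{-2}-1)\|g\|^2\le R^2/\tau_i^2.$$

Together with $1-\beta_i\ge\tau_i$, this yields

$$w_i\|\tilde b_{i,0}\|^2\le\delta_iR^2/\tau_i,\qquad W_i(x_{\rm in})\le2\delta_iR^2/\tau_i. \tag{11}$$

So $\Psi_0\le3R^2\sum_i\delta_i/\tau_i$, and (5) completes the proof. ∎

### B.4 Proof of Lemma 3.6

The left side of (6) is continuous and strictly increasing in $\lambda$. It vanishes at zero, and it tends to infinity because $n\ge2$. Hence the solution exists and is unique.

Take a minimizing pair $(j,z)$. Set $\alpha_j=\lambda(m_j-z)$ and $\alpha_i=\lambda(m_i+z)$ for $i\ne j$. Then (2) holds. The derivative of the minimized expression with respect to $z$ is

$$\frac\lambda2\Big(\sum_{i\ne j}\sigma_i-\sigma_j\Big).$$

It is positive at $z=m_j$, so $z<m_j$ and all $\alpha_i$ are positive.

If $z>0$, the derivative vanishes, which is case (b) with $s=\lambda z$. If $z=0$, we are in case (a). Every $j$ is then a minimizer, so the derivative is nonnegative for every $j$. In both cases $\sigma_i\le\sigma/2$ for all $i$. ∎

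### B.5 Proof of Theorem 3.7

Apply Lemma 3.6 with $m=\mathbf 1$, and note that $\sum_i\delta_i=(\bar\kappa-1)M$.

**Case (a).** All $\alpha_i$ equal $\lambda$, so $K_i=4$. The condition $\sigma_i\le\sigma/2$ says that $\omega=\frac12$. Equation (2) gives $\sinh^2(\lambda/2)=1/(\bar\kappa-1)$. Hence $\lambda=\lambda_\star$ and $\tau_i=\tanh(\lambda/2)=1/\sqrt{\bar\kappa}$. Since $\sinh\lambda\ge2\tanh(\lambda/2)$, the prefactor in Theorem 3.5 is at most $3\bar\kappa$.

**Case (b).** Write $A=\delta_j$, $B=\sum_{i\ne j}\delta_i$, $\alpha=\lambda-s$ and $\alpha'=\lambda+s$. Admissibility means

$$A\cosh\alpha+B\cosh\alpha'=A+B+2M,\qquad A\sinh\alpha-B\sinh\alpha'=0 .$$

The second equation gives $A>B$, so $\omega=A/(A+B)>\frac12$. Squaring both equations and subtracting gives

$$A^2+B^2+2AB\cosh2\lambda=(A+B+2M)^2.$$

Equivalently, $AB\sinh^2\lambda=M(A+B+M)$, which is (1).

For $i\ne j$ we have $\alpha_i>\lambda$, so $K_i\le4$. For client $j$, since $\sinh(x)/x$ is increasing on $(0,\infty)$,

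$$\frac{4\lambda}\alpha=2+\frac{2\alpha'}\alpha\le2+\frac{2\sinh\alpha'}{\sinh\alpha}=2+\frac{2A}B=\frac2{1-\omega}.$$

In both cases the bound on rounds follows from Theorem 3.5. ∎

## Appendix C: Proofs for Section 4 (GradWave+)

### C.1 Proof of Theorem 4.1

Define

$$A_{i,t}=w_ie^{\lambda(2t+m_i)}\|\tilde a_{i,t}\|^2,\qquad B_{i,t}=w_ie^{\lambda(2t-m_i)}\|\tilde b_{i,t}\|^2 .$$

By (4), $\sum_iA_{i,t}\le\sum_iB_{i,t}$ at every tick.

Fix a client $i$. Let $I_k$ be its $k$th block, and let $W^k$ be its stored energy before the corresponding call. Put $S_k=\sum_{t\in I_k}e^{\lambda(2t+m_i)}$, using the same formula for $k=-1$. By (3), $\beta_i\le e^{-2\lambda h_i}$, so $\beta_iS_k\le S_{k-1}$.

Multiply the inequality of Lemma 3.3 by $S_k$, and apply Jensen's inequality to $\bar a$. This gives

$$\sum_{t\in I_k}B_{i,t+m_i}+S_kW^{k+1}\le\sum_{t\in I_k}A_{i,t}+S_{k-1}W^k .$$

Sum over the blocks contained in $\{0,\dots,T-1\}$. They cover every tick $0\le t\le T-h_i$. Since $m_i\ge h_i$, the indices $t+m_i$ cover $m_i,\dots,T$. All terms are nonnegative, so

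$$\sum_{t=0}^TB_{i,t}\le\sum_{t=0}^{T-1}A_{i,t}+C_i,\qquad C_i:=S_{-1}W^0+\sum_{t=0}^{m_i-1}B_{i,t}.$$

Now sum over $i$ and use the server inequality for each $t<T$. What remains is $\sum_iB_{i,T}\le\sum_iC_i$. By (11), the right side is at most a constant times $\|x_{\rm in}-x_\star\|^2$. Inequality (5) gives the claim. ∎

### C.2 Proof of Theorem 4.3

Write $\Lambda=\log\frac1\epsilon$ and

$$\lambda_i=\log\frac{\sqrt{\kappa_i}+1}{\sqrt{\kappa_i}-1}\ge\frac2{\sqrt{\kappa_i}}.$$

For the gradient counts, it suffices to prove the bound $24\Lambda/(\eta\lambda_i)+O(1)$.

Since $\delta_i\sinh^2(\lambda_i/2)=M/n$, convexity of $\sinh^2$ shows that every $\alpha$ satisfying (2) obeys

$$\sum_i\delta_i\sinh^2\frac{\alpha_i+\eta\lambda_i}{2(1+\eta)}\le M. \tag{12}$$

**Step 1 (Periods).** Take $l=\mathbf 1$ and $h_i=\lceil\eta\lambda_i/\lambda_\star\rceil$. Then $\lambda_\star(h_i-1)\le\eta\lambda_i$. Insert the minimizing pair $(j,z)$ for $m=\mathbf 1$ into (6) for $m=h$. By (12), the resulting sum is at most $M$ at the exponent $\lambda_\star/(1+\eta)$. Therefore

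$$\lambda:=\lambda(h)\ge\frac{\lambda_\star}{1+\eta},\qquad\lambda h_i\ge\frac{\eta\lambda_i}2 .$$

From now on, let $\alpha$ be given by Lemma 3.6 for $m=h$.

Suppose that $\alpha_i\ge\eta\lambda_i/4$ for all $i$. We run GradWave+ with these parameters, one tick per round. It needs $\Lambda/\lambda+O(1)$ rounds, and the number of gradients of client $i$ is at most

$$\frac{K_i\Lambda}{\lambda h_i}+O(1)\le\Big(\frac1{\lambda h_i}+\frac4{\alpha_i}\Big)\Lambda+O(1)\le\frac{18\Lambda}{\eta\lambda_i}+O(1).$$

This proves the theorem in this situation.

**Step 2 (A strongly dominant client).** Otherwise some $j$ has $\alpha_j<\eta\lambda_j/4\le\lambda h_j/2$. It must be the distinguished client of case (b). For $i\ne j$,

$$\alpha_i=\lambda(h_i+h_j)-\alpha_j>\alpha_j.$$

Since $\sigma_j\ge\sigma_i$, it follows that $\delta_j>\delta_i$, and so $\lambda_j\le\lambda_i$. Consequently $\sum_i\delta_i\sinh^2(\lambda_j/2)\le M$. By (6), this gives $\lambda_j\le\lambda_\star\le2\lambda$.

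Let $N=\lceil\lambda/(\eta\lambda_j)\rceil$. We use a different instance of GradWave+, with $N$ ticks per round:

- Client $j$ has period and latency $1$, so $m_j=1$.
- Client $i\ne j$ has period $Nh_i$ and latency $N+1$, so $m_i=N(h_i+1)$.

Choose the parameters of case (a), with the exponent $\lambda'$ determined by (2). Every call then takes at most four steps.

We have $\lambda m_i/N\le\alpha_i+\eta\lambda_i$ for all $i$. For $i=j$, this follows from the choice of $N$. For $i\ne j$, it follows from $\lambda(h_i+1)\le\alpha_i+\alpha_j$. By (12),

$$N\lambda'\ge\frac\lambda{1+\eta}\ge\frac{\lambda_\star}{(1+\eta)^2}.$$

**Step 3 (Implementation in rounds).** During the ticks $kN,\dots,(k+1)N-1$, the vectors $b_{i,t}$ with $i\ne j$ are constant. In round $k$, the server sends client $j$ the sum $\sum_{i\ne j}\delta_i(1-r_i)b_{i,t}$. Client $j$ then executes these $N$ ticks by itself. It returns the average of the $x_t$ with weights $e^{2\lambda't}$.

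From these averages, the server forms the block averages $\bar a$ of the other clients. A block that ends in round $k$ is sent in round $k+1$, and the reply is available for round $k+2$. This is a latency of $N+1$ ticks, as required. The output is the last average returned by client $j$.

By Theorem 4.1, $\Lambda/(N\lambda')+O(1)$ rounds suffice. Up to an additive $O(1)$, the number of gradients of client $i\ne j$ is at most

$$\frac{4\Lambda}{N\lambda'h_i}\le\frac{16\Lambda}{\eta\lambda_i},$$

and that of client $j$ is at most

$$\frac{4\Lambda}{\lambda'}\le\frac{8N\Lambda}\lambda\le8\Big(\frac1\lambda+\frac1{\eta\lambda_j}\Big)\Lambda\le\frac{24\Lambda}{\eta\lambda_j}.$$

This completes the proof. ∎

## Appendix D: Proof of Theorem 5.1 (Lower Bound)

Take $\lambda=\lambda(m)$ and $\alpha$ from Lemma 3.6, and put $\rho=e^{-\lambda}$.

**Step 1 (Directions).** We construct a unit vector $\xi\in\mathbb R^3$ and, for each $i$, an orthonormal pair $p_i,q_i$ whose span contains $\xi$. They will satisfy

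$$\rho^{m_i}\langle\xi,q_i\rangle=r_i\langle\xi,p_i\rangle>0,\qquad\sum_i\sigma_i\zeta_i=0, \tag{13}$$

where $\zeta_i:=\langle\xi,p_i\rangle p_i-\langle\xi,q_i\rangle q_i$.

In case (a), $r_i=\rho^{m_i}$. Fix any unit vector $\xi$. No $\sigma_i$ exceeds the sum of the others, so the $\sigma_i$ are the side lengths of a closed planar polygon, possibly degenerate. Hence there are unit vectors $\zeta_i\perp\xi$ with $\sum_i\sigma_i\zeta_i=0$. Take $p_i=(\xi+\zeta_i)/\sqrt2$ and $q_i=(\xi-\zeta_i)/\sqrt2$.

In case (b), take any orthonormal pair $p_j,q_j$, and let $\xi$ be the unit vector along $p_j+e^sq_j$. For $i\ne j$, take $(p_i,q_i)=(q_j,p_j)$. The first part of (13) follows from the formulas for $\alpha$. The second holds because $\zeta_i=-\zeta_j$ and $\sigma_j=\sum_{i\ne j}\sigma_i$.

**Step 2 (A chain with a geometric minimizer).** Work in the space of square-summable sequences of vectors in $\mathbb R^3$, indexed by levels $t\ge0$. Write $p^{(t)}$ for the vector $p$ placed at level $t$. The *links* of client $i$ are

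$$v_{i,t}=\frac{p_i^{(t)}-q_i^{(t+m_i)}}{\sqrt2},\qquad t\ge0.$$

For fixed $i$, they are orthonormal. Define the unit vector $x^\circ=\sqrt{1-\rho^2}\sum_{t\ge0}\rho^t\xi^{(t)}$, and set

$$z_{i,t}=\sqrt{\frac{1-\rho^2}2}\,\rho^t(1-r_i)\langle\xi,p_i\rangle\quad(t\in\mathbb Z),\qquad c_i=-\frac{\delta_i}{\sqrt2}\sum_{t=0}^{m_i-1}z_{i,t-m_i}\,q_i^{(t)} .$$

By (13), $\langle v_{i,t},x^\circ\rangle=z_{i,t}\in(0,1]$ for $t\ge0$.

Let $\phi(z)$ equal $0$ for $z\le0$, $z^2/2$ for $0\le z\le1$, and $z-\frac12$ for $z\ge1$. Put

$$f_i^\circ(x)=\frac{\mu_i}2\|x\|^2+\langle c_i,x\rangle+\delta_i\sum_{t\ge0}\phi(\langle v_{i,t},x\rangle).$$

Level $t$ of $\nabla f_i^\circ(x^\circ)$ equals

$$\sqrt{1-\rho^2}\,\rho^t\mu_i\xi+\frac{\delta_i}{\sqrt2}\big(z_{i,t}\,p_i-z_{i,t-m_i}\,q_i\big).$$

Divide by $\sqrt{1-\rho^2}\,\rho^t$ and use (13). The result is

$$\mu_i\xi+\frac{\delta_i}2\Big((1-e^{-\alpha_i})\langle\xi,p_i\rangle p_i+(1-e^{\alpha_i})\langle\xi,q_i\rangle q_i\Big)=\Big(\mu_i-\delta_i\sinh^2\frac{\alpha_i}2\Big)\xi+\frac{\sigma_i}2\zeta_i .$$

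By (2) and (13), these vectors sum to zero over $i$. Thus $\sum_i\nabla f_i^\circ(x^\circ)=0$.

**Step 3 (Truncating and hiding the chain).** Let $E_t$ be the span of the levels below $t$. Fix $N>T$ and $\gamma>0$. Put $E=E_{N+\max_im_i}$ and $D=\dim E$, and let $x^N$ be the projection of $x^\circ$ onto $E$.

For a uniformly random linear isometry $U:E\to\mathbb R^d$, define

$$f_i(x)=\frac{\mu_i}2\|x\|^2+\langle Uc_i,x\rangle+(1-\sqrt\gamma)\,\delta_i\Big[\frac{N\gamma}2\|x\|^2+\sum_{t=0}^{N-1}\phi(s_{i,t}(x))\Big],$$

where $s_{i,t}(x)=\langle Uv_{i,t},x\rangle-\gamma\sqrt{1+\|x\|^2}$.

Along any line of unit speed, $\sum_t(s_{i,t}')^2\le(1+\gamma\sqrt N)^2$ and $-\gamma\le s_{i,t}''\le0$. The function $\phi'$ is nondecreasing and $1$-Lipschitz, with values in $[0,1]$. So the second derivative of the bracket lies almost everywhere in

$$\big[\,0,\ (1+\gamma\sqrt N)^2+N\gamma\,\big].$$

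For fixed $N$ and small $\gamma$, the upper endpoint is at most $1/(1-\sqrt\gamma)$. Assumption 3.1 then holds with exactly the prescribed constants.

The norm of $\sum_i\nabla f_i(Ux^N)$ does not depend on $U$ or $d$, and it is continuous in $\gamma$. At $\gamma=0$ it is $O(\rho^N)$, because the levels below $N$ cancel by Step 2. The sum $\sum_if_i$ is $M$-strongly convex. Hence, for any $\theta\in(0,\rho^T/5)$, we can choose $N$ large and then $\gamma\le\theta$ small so that

$$\|x_\star-Ux^N\|\le\theta,\qquad\langle\nu,x^N\rangle\ge\rho^T-\theta. \tag{14}$$

Here $\nu$ is the unit vector along the component of $x^N$ orthogonal to $E_T$.

**Step 4 (What the protocol can learn).** Consider an *ideal run*, in which the queries of client $i$ at tick $t$ are answered after deleting from $f_i$ all terms $\phi(s_{i,k})$ with $k\ge t$. For $t<T$, let

$$E_{i,t}=E_t+\operatorname{span}\{q_i^{(k)}:k<t+m_i\}\subseteq E_{t+m_i}.$$

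This subspace contains $c_i$ and every link $v_{i,k}$ with $k<t$. It is orthogonal to every link $v_{i,k}$ with $k\ge t$, since $p_i\perp q_i$.

Fix the random seed of the protocol. By induction on $t$, the ideal run has two properties:

- The state of the server at tick $t$ depends on $U$ only through $U|_{E_t}$.
- The queries and the reply of client $i$ at tick $t$ depend on $U$ only through $U|_{E_{i,t}}$.

Indeed, the client's messages and ideal answers up to tick $t$ involve only $U|_{E_{i,t}}$. Its reply reaches the server at tick $t+m_i$, and $E_{i,t}\subseteq E_{t+m_i}$.

Given $U|_{E_{i,t}}$, each $Uv_{i,k}$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Chebyshev's inequality, each ideal query $x$ of client $i$ at tick $t$ satisfies

$$\Pr\big(|\langle Uv_{i,k},x\rangle|>\gamma\|x\|\big)\le\frac1{\gamma^2(d-D)}.$$

The same bound holds for $U\nu$ and the ideal output $\hat x$, because $\nu\perp E_T$.

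There are at most $nTQN+1$ such events. For large $d$, with probability at least $c$ none of them occurs. In that case every deleted term has a negative argument at the queried point, so its value and gradient vanish. The true run then coincides with the ideal run, and $|\langle U\nu,\hat x\rangle|\le\gamma\|\hat x\|$.

**Step 5 (Conclusion).** On this event, if $\|\hat x\|\le3$, then (14) gives

$$\|\hat x-x_\star\|\ge\langle U\nu,x_\star-\hat x\rangle\ge\rho^T-5\theta .$$

If $\|\hat x\|>3$, the bound $\|\hat x-x_\star\|\ge\rho^T-5\theta$ still holds, because (14) implies $0<\|x_\star\|\le1+\theta$.

Choose $\theta$ so small that $\rho^T-5\theta\ge c\rho^T(1+\theta)$. Then $\|\hat x-x_\star\|\ge c\rho^T\|x_\star\|$ with probability at least $c$ over $U$ and the seed. By averaging, some fixed $U$ has this property with probability at least $c$ over the seed alone. ∎
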